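\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\title{A Short Proof of Efficiency for the Covariate-Balancing
Estimator of Causal Survival Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the covariate-balancing survival estimator of
\citet{pham} is asymptotically linear with the efficient influence function.
A small perturbation of the inverse probability weights balances the whole
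model to order $o_p(n^{-1/2})$. One comparison with these weights shows that the
estimated weights are both balanced and consistent. The proof uses only
textbook results. We also show that the printed statement needs two
corrections, both already present in its original proof.
\end{abstract}

\section{Introduction and Related Work}

Many studies ask how a treatment changes the time until an event, and answer by
estimating the \emph{counterfactual survival curve}. Efficient estimators of
this curve correct a plug-in estimate with a weighted average of residuals.
The weights usually involve inverses of estimated treatment and at-risk
probabilities \citep[e.g.,][]{westling}. \citet{pham} avoid the inversion by
choosing weights that balance a class of functions in the sample. Their main
result, Theorem~3.5, says that the resulting estimator is asymptotically
efficient.

Their proof, the only one we know, reduces each time step to the cross-sectional
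problem of \citet{hw}. It then invokes that paper's finite-sample Theorem~2 and
the proof of its Theorem~1, which contain most of the work. There the weights are
characterized by a dual penalized least squares problem and compared with a
regularized version of the inverse probability weights, using bounds in terms of
local Rademacher complexities. Consistency of the weights is then used to control
their imbalance. Simply comparing the estimated weights with the true inverse
probability weights does not give negligible imbalance, because the true weights
themselves have imbalance of order $n^{-1/2}$ \citep[Section~6.1]{balancing}.

We show that the comparison does work once each true weight is allowed to move
slightly. By the minimax theorem, some choice of these moves has imbalance
$o_p(n^{-1/2})$. Comparing objective values with that choice and completing a
square gives negligible imbalance and consistency in the same inequality. We need
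no dual estimator, regularized projection, concentration inequality or result from
the balancing literature. We also linearize in the sample rather than in the
population, which removes the need to prove continuity of the influence function.

Several ingredients come from earlier work. Comparison with the true weights and
approximation by functions of finite norm are used by \citet{hw}, and the split of
the error into imbalance and noise is standard \citep{balancing}. Separating the
time steps, and removing the estimated survival factor by contraction, are ideas
of \citet{pham}. Adjusting known weights to improve balance is the idea of survey
calibration \citep{deville}. Our rescaling step is the usual one for star-shaped
classes \citep{bbm}. We apply it to an absolute-value analog of the offset
processes of \citet{offset}; \citet{gu} use a quadratic offset to define and
analyze different balancing weights. Negligible bias of minimax weights has been
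studied in reproducing kernel Hilbert spaces by \citet{hmz}. For Donsker classes,
\citet[Theorem~2]{kong} obtains the two conclusions of our
Lemma~\ref{lem:weights} for a related cross-sectional criterion, assuming that the
Riesz representer has finite norm. That assumption is not available here. Our
contribution is the perturbed comparison and the short proof it gives.

We prove the theorem in the form its original proof addresses, which differs from
the printed statement in two places. The penalty on the weights is scaled by
$n^{-2}$ rather than $n^{-1}$, and the inverse probability weights lie in the
closed span of the model. The statement is false if either correction is omitted.

Section~\ref{sec:prelim} sets up notation, and Section~\ref{sec:approach} defines
the weights and states the theorem. Section~\ref{sec:examples} gives the two
counterexamples. Appendix~\ref{app:opt} separates the time steps,
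Appendix~\ref{app:facts} states the three standard facts we use, and
Appendix~\ref{app:proof} contains the proof.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Discrete and Counterfactual Survival Analysis}

\paragraph{Data structure.}
We observe $n$ independent copies of $O=(X,A,\widetilde T,E)\sim P$, consisting of
covariates, a binary treatment, a discrete follow-up time and an event indicator.
Fix a treatment $a$ and a time $t$. No event occurs at time zero, so the indices
$u,v$ range over $1,\dots,t$. Let
\[
G^u=\one(\widetilde T\ge u),\qquad Z^u=(X,A,G^u),\qquad
Y^u=\one(\widetilde T=u,\,E=1).
\]
The hazard is $\lambda_u(z)=\E[Y^u\mid Z^u=z]$, and the noise is
$\varepsilon_u=Y^u-\lambda_u(Z^u)$. For a function $h$ of $z$, write
$h^\circ(x)=h(x,a,1)$.

\paragraph{Parameter of interest.}
The estimand is
\[
\psi=\E[S(X)],\qquad S=\prod_{u}(1-\lambda_u^\circ).
\]
Under the usual identification conditions \citep[Section~2.2]{pham}, this is the
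probability $\psi^{a,t}$ of surviving past $t$ under treatment $a$. Those
conditions play no further role.

\paragraph{Cross-fitting.}
The hazard estimates $\hat\lambda_u$ take values in $[0,1]$ and are fit on an
independent auxiliary sample. Their errors are
$\hat h_u=\lambda_u-\hat\lambda_u$.

\paragraph{Notation.}
We write $Pf$ for the mean of $f(O)$ with $\hat\lambda$ held fixed, $P_nf$ for its
sample mean, and $\Gn=\sqrt n(P_n-P)$. On $\R^n$ we use the inner product
$\langle w,w'\rangle_n=n^{-1}\sum_i w_iw_i'$ and its norm $\|\cdot\|_n$. At time
step $u$, functions of $z$ are evaluated at $Z^u$ and identified with their
vectors of sample values. As is customary, we take the suprema below to be
measurable.

\subsection{Inverse Probability Weighting}

The derivative of $S$ with respect to $\lambda_u^\circ$, the inverse probability
weight, and the Riesz representer are
\[
r_u=-\prod_{v\ne u}(1-\lambda_v^\circ),\qquad
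\omega_u=\frac{\one(A=a,\,G^u=1)}{P(A=a,\,G^u=1\mid X)},\qquad
\gamma_u=r_u\omega_u .
\]
Directly from the definition of $\omega_u$,
\begin{equation}
\label{eq:ipw}
\E[\omega_u h(Z^u)\mid X]=h^\circ(X)\qquad\text{for every bounded }h.
\end{equation}
Define $\hat S$ and $\hat r_u$ by substituting $\hat\lambda$ for $\lambda$. Then
$\hat r_u\in[-1,0]$ is the quantity that \citet{pham} write as
$-\hat S_t\hat S_{u-}/\hat S_u$. Given weights $\hat\gamma_u\in\R^n$, their
estimator and the efficient influence function are
\begin{equation}
\label{eq:estimator}
\hat\psi=P_n\hat S+\sum_u\langle\hat\gamma_u,\,Y^u-\hat\lambda_u\rangle_n,
\qquad
\phi=S-\psi+\sum_u\gamma_u\varepsilon_u .
\end{equation}

\section{Approach}
\label{sec:approach}

\subsection{Estimating the Riesz representer $\gamma$}

Let $\|\cdot\|$ be a norm on a linear space of functions of $z$, set to $+\infty$
outside that space. Its unit ball $\B$ is the \emph{model}. The imbalance of
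weights $w\in\R^n$ in a function $h$ at time $u$, and their maximal imbalance, are
\[
L_u(w,h)=P_n(\hat r_uh^\circ)-\langle w,h\rangle_n,
\qquad I_u(w)=\sup_{h\in\B}L_u(w,h).
\]
Since $L_u$ is linear in $h$ and $\B$ is symmetric,
\begin{equation}
\label{eq:holder}
|L_u(w,h)|\le\|h\|\,I_u(w)\qquad\text{whenever }\|h\|<\infty .
\end{equation}
The weights $\hat\gamma=(\hat\gamma_1,\dots,\hat\gamma_t)$ are defined by
\begin{equation}
\label{eq:opt}
\begin{aligned}
\hat\gamma&=\argmin_{w\in\R^{n\times t}}
\Big\{I(w)^2+\frac{\sigma^2}{n^2}\sum_{i,u}w_{iu}^2\Big\},\\
I(w)&=\sup_{\sum_u\|h_u\|^2\le1}\ \sum_uL_u(w_u,h_u).
\end{aligned}
\end{equation}
Equation~(19) of \citet{pham} prints $\sigma^2/n$ in place of $\sigma^2/n^2$. The
proof of their Lemma~C.4, however, identifies the weights with those of
\citet[Theorem~1]{hw}, which are scaled as in \eqref{eq:opt}.

\subsection{Asymptotic Efficiency}

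Each condition below is imposed for every $u\le t$. The first makes the
linearization error negligible. As in Appendix~C of \citet{pham}, the error is
measured at treatment $a$ under the distribution of $X$.

\begin{assumption}
\label{ass:rate}
$\|\hat h_u^\circ\|_{L_2(P)}=o_p(n^{-1/4})$.
\end{assumption}

The second turns balance over the model into balance in $\hat h_u$.

\begin{assumption}
\label{ass:norm}
$\|\hat h_u\|=O_p(1)$.
\end{assumption}

The third is weak overlap. It is equivalent to $P\omega_u^2<\infty$.

\begin{assumption}
\label{ass:overlap}
$\E[1/P(A=a,\,\widetilde T\ge u\mid X)]<\infty$.
\end{assumption}

The fourth limits the size of the model. \citet{pham} also require $\B$ itself to
be Donsker, which we will not need.

\begin{assumption}
\label{ass:donsker}
$M=\sup_{h\in\B}\|h\|_\infty$ is finite, and
$\omega_u\B=\{\omega_uh:h\in\B\}$ is $P$-Donsker.
\end{assumption}

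The last says that the model can approximate the Riesz representer. It asks for no
rate of approximation, and $\|\gamma_u\|$ may be infinite.

\begin{assumption}
\label{ass:span}
$\gamma_u$ is a limit in $L_2(P)$ of functions $g(Z^u)$ with $\|g\|<\infty$.
\end{assumption}

\citet{pham} do not list this condition, but they use it under ``Term~2'' in the
proof of their Lemma~C.4, where $\gamma_u$ is taken to lie in the tangent space.
It is automatic when the span of $\B$ is dense in $L_2$. This covers the Gaussian
kernel of their experiments, applied separately to each value of $(A,G^u)$
\citep[Theorem~4.63]{sc}.

\begin{theorem}[{\citealp[Theorem~3.5]{pham}}]
\label{thm:main}
Let $\hat\lambda$ be fit on an auxiliary sample, and let
Assumptions~\ref{ass:rate}--\ref{ass:span} hold. For any fixed $\sigma>0$, the
estimator \eqref{eq:estimator} with the weights \eqref{eq:opt} satisfies
\[
\hat\psi-\psi=\frac1n\sum_{i=1}^n\phi(O_i)+o_p(n^{-1/2}).
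\]
\end{theorem}

In particular, $\sqrt n(\hat\psi-\psi)$ converges in distribution to
$N(0,P\phi^2)$. The proof is in Appendix~\ref{app:proof}.

\section{Examples}
\label{sec:examples}

One small design shows that both corrections are needed. Take $t=1$ and no
censoring, so that $G^1=1$. Let $X$ be a fair coin and $D=\one(A=a,\,G^1=1)$, and
suppose that $e(X)=\E[D\mid X]$ is positive with mean $1/2$. Let $Y^1$ be a fair
coin independent of $(X,A)$, and take $\hat\lambda=\lambda$. Set
$\|\beta D\|=|\beta|$ for $\beta\in\R$, and give all other functions infinite
norm. Assumptions~\ref{ass:rate}--\ref{ass:donsker} hold, and $\B$ is Donsker.

Here $\hat r_1=-1$, $\gamma_1=-D/e(X)$ and $I(w)=|1+\langle w,D\rangle_n|$. The
minimizer of $I(w)^2+\tau_n\|w\|_n^2$ is $-D/(P_nD+\tau_n)$. If $\tau_n\to\tau$,
these weights give
\[
\sqrt n\,(\hat\psi-\psi-P_n\phi)
=\sqrt n\,P_n\Big[\Big(\frac1{e(X)}-\frac1{P_nD+\tau_n}\Big)D\varepsilon_1\Big].
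\]
By the central limit theorem and Slutsky's lemma, this converges to a centered
normal distribution with variance
\[
\frac14\,\E\Big[e(X)\Big(\frac1{e(X)}-\frac1{1/2+\tau}\Big)^2\Big].
\]
The conclusion of the theorem fails whenever this variance is positive.

\paragraph{The scale of the penalty.}
The printed penalty corresponds to $\tau_n=\sigma^2$. With $e\equiv1/2$, all five
assumptions hold and the variance is positive.

\paragraph{The span of the model.}
The penalty in \eqref{eq:opt} corresponds to $\tau_n=\sigma^2/n$. With
$e(X)=(1+2X)/4$, only Assumption~\ref{ass:span} fails, and the variance is again
positive.

\section{Conclusion}

The balancing estimator is efficient because some weights near the inverse
probability weights have negligible imbalance, and the optimizer must do at least
as well as they do. The Donsker condition is used once, to show that such weights
exist. The survival structure enters only through a Taylor bound for a product and
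the separation of time steps. Unlike the analysis of \citet{hw}, our argument is
asymptotic, and we have not pursued finite-sample tail bounds.

\appendix

\section{The Weight Optimization Problem}
\label{app:opt}

The problem \eqref{eq:opt} separates over time, as \citet[Lemma~A.1]{pham}
observed. We include the argument.

\begin{lemma}
\label{lem:separate}
Each $\hat\gamma_u$ is the unique minimizer of $nI_u(w)^2+\sigma^2\|w\|_n^2$ over
$\R^n$. In particular, it depends only on $\hat\lambda$ and
$Z_1^u,\dots,Z_n^u$.
\end{lemma}

\begin{proof}
By homogeneity and the Cauchy--Schwarz inequality,
\[
I(w)=\sup_{\beta_u\ge0,\ \sum_u\beta_u^2\le1}\ \sum_u\beta_uI_u(w_u)
=\Big(\sum_uI_u(w_u)^2\Big)^{1/2}.
\]
So $n$ times the objective in \eqref{eq:opt} is the sum of the stated objectives,
each of which is finite, strictly convex and coercive.
\end{proof}

\section{Standard Results}
\label{app:facts}

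For a class $\F$ of integrable functions, let
$R_n(\F)=\E\sup_{f\in\F}|n^{-1/2}\sum_i\xi_if(O_i)|$, where the $\xi_i$ are
independent fair signs, independent of the data.

\begin{fact}[Minimax theorem]
\label{fact:minimax}
Let $V\subset\R^n$ and $C\subset\R^m$ be nonempty and convex, with $V$ compact,
and let $L:\R^n\times\R^m\to\R$ be affine in each argument. Then
$\min_V\sup_CL=\sup_C\min_VL$ \citep[Corollary~3.3]{sion}.
\end{fact}

\begin{fact}[Symmetrization and contraction]
\label{fact:contraction}
Let $\varphi(o,s)$ be measurable and $\kappa$-Lipschitz in $s$, with
$\varphi(o,0)=0$. Then
\[
\E\sup_{f\in\F}\big|\Gn\varphi(\cdot,f(\cdot))\big|\le4\kappa R_n(\F).
\]
One factor of 2 comes from \citet[Lemma~2.3.1]{vw} and the other from
\citet[Theorem~4.12]{lt}.
\end{fact}

\begin{fact}[Equicontinuity]
\label{fact:donsker}
Let $\F$ be a Donsker class containing $0$. If $\F_n\subset\F$ and
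$\sup_{f\in\F_n}Pf^2\to0$, then
\[
R_n(\F_n)\le2\,\E\sup_{f\in\F_n}|\Gn f|+\sup_{f\in\F_n}|Pf|\to0 .
\]
The inequality is desymmetrization, and the limit is asymptotic equicontinuity in
mean \citep[Lemma~2.3.6 and Corollary~2.3.12]{vw}.
\end{fact}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Substituting $Y^u-\hat\lambda_u=\hat h_u+\varepsilon_u$ in \eqref{eq:estimator}
gives the exact decomposition
\begin{align*}
\hat\psi-\psi-P_n\phi
={}&P_n\Big(\hat S+\sum_u\hat r_u\hat h_u^\circ-S\Big)\\
&-\sum_uL_u(\hat\gamma_u,\hat h_u)
+\sum_u\langle\hat\gamma_u-\gamma_u,\varepsilon_u\rangle_n .
\end{align*}
We show that each of the three terms is $o_p(n^{-1/2})$.

\paragraph{Step 1.}
Let $\Delta=\sum_u|\hat h_u^\circ|$. The second partial derivatives of
$\ell\mapsto\prod_u(1-\ell_u)$ are bounded by one on $[0,1]^t$. By Taylor's
theorem,
\begin{equation}
\label{eq:taylor}
\Big|\hat S+\sum_u\hat r_u\hat h_u^\circ-S\Big|\le\Delta^2,
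\qquad |\hat r_u-r_u|\le\min(1,\Delta).
\end{equation}
Assumption~\ref{ass:rate} and Markov's inequality, conditional on the auxiliary
sample, give $P_n\Delta^2=o_p(n^{-1/2})$. This bounds the first term.

\paragraph{Step 2.}
By \eqref{eq:holder}, Assumption~\ref{ass:norm} and Lemma~\ref{lem:weights} below,
\[
|L_u(\hat\gamma_u,\hat h_u)|\le\|\hat h_u\|\,I_u(\hat\gamma_u)=o_p(n^{-1/2}).
\]

\paragraph{Step 3.}
Fix $u$, and condition on the auxiliary sample and $Z_1^u,\dots,Z_n^u$. By
Lemma~\ref{lem:separate}, this fixes $\hat\gamma_u-\gamma_u$. The
$\varepsilon_{iu}$ are conditionally independent, centered and bounded by one. So
$\sqrt n\langle\hat\gamma_u-\gamma_u,\varepsilon_u\rangle_n$ has conditional
second moment at most $\|\hat\gamma_u-\gamma_u\|_n^2$, which is $o_p(1)$ by
Lemma~\ref{lem:weights}. The conditional Chebyshev inequality finishes the proof.
\qed

\medskip
Two lemmas remain. The first finds well-balanced weights near
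$\hat r_u\omega_u$, and the second compares $\hat\gamma_u$ with them. Both hold
for each $u$ under the assumptions of the theorem.

\begin{lemma}
\label{lem:perturb}
Let $\delta=n^{-1/4}$ and
\[
V_u=\{w\in\R^n:\ |w_i-\hat r_u(X_i)\,\omega_u(Z_i^u)|
\le\delta\,\omega_u(Z_i^u)\text{ for all }i\}.
\]
Then $\min_{w\in V_u}I_u(w)=o_p(n^{-1/2})$.
\end{lemma}

\begin{lemma}
\label{lem:weights}
$I_u(\hat\gamma_u)=o_p(n^{-1/2})$ and $\|\hat\gamma_u-\gamma_u\|_n=o_p(1)$.
\end{lemma}

\subsection{Lemma Proofs}

We fix $u$ and drop it from the notation.

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
For a single function $h$, the minimum of $L(w,h)$ over the box $V$ is attained at
$w=\hat r\omega+\delta\omega\operatorname{sign}(h)$. Apply
Fact~\ref{fact:minimax}, with $C$ the set of vectors
$(h^\circ(X_i),h(Z_i))_{i\le n}$ for $h\in\B$, to get
\begin{equation}
\label{eq:minimax}
\min_{w\in V}I(w)=\sup_{h\in\B}P_nF_h,
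\qquad F_h=\hat rh^\circ-\hat r\omega h-\delta|\omega h| .
\end{equation}
By \eqref{eq:ipw}, $PF_h=-\delta P|\omega h|$. Since $\sqrt n\,\delta=1/\delta$,
\begin{equation}
\label{eq:drift}
\sqrt n\,P_nF_h=\Gn F_h-P|\omega h|/\delta .
\end{equation}

\emph{Only small functions matter.} Let
\[
\B_n=\{h\in\B:P|\omega h|\le\delta\},\qquad W_n=\sup_{h\in\B_n}|\Gn F_h|,
\]
and suppose that $W_n\le1$. If $h\in\B_n$, then \eqref{eq:drift} gives
$\sqrt nP_nF_h\le W_n$. Any other $h\in\B$ equals $sh'$ for some $s>1$ and
$h'\in\B_n$ with $P|\omega h'|=\delta$. Then $F_h=sF_{h'}$, so \eqref{eq:drift}
gives $\sqrt nP_nF_h\le s(W_n-1)\le0$. By \eqref{eq:minimax}, therefore,
$\sqrt n\min_VI\le W_n$ whenever $W_n\le1$. It suffices to show that
$\E W_n\to0$.

\emph{Small functions fluctuate little.} Condition on the auxiliary sample. As
$|\hat r|\le1$ and $\delta\le1$, $F_h$ is a 1-Lipschitz function of $h^\circ$ plus
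a 2-Lipschitz function of $\omega h$, both vanishing at zero. With
$\B_n^\circ=\{h^\circ:h\in\B_n\}$,
\[
\E W_n\le4R_n(\B_n^\circ)+8R_n(\omega\B_n)\le12R_n(\omega\B_n).
\]
The first inequality is Fact~\ref{fact:contraction}. The second is Jensen's
inequality, since by \eqref{eq:ipw} the sum $\sum_i\xi_ih^\circ(X_i)$ is the
conditional mean of $\sum_i\xi_i(\omega h)(Z_i)$ given $(X_i,\xi_i)_{i\le n}$. The
bound does not depend on the auxiliary sample, so it also holds unconditionally.
For $h\in\B_n$ and $K>0$,
\[
P(\omega h)^2\le KM\delta+M^2P\{\omega^2\one(\omega>K)\}.
\]
Let $n\to\infty$ and then $K\to\infty$. Assumption~\ref{ass:overlap} gives
$\sup_{h\in\B_n}P(\omega h)^2\to0$. Hence $R_n(\omega\B_n)\to0$ by
Assumption~\ref{ass:donsker} and Fact~\ref{fact:donsker}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Let $w$ minimize $I$ over $V$. By the definition of $V$ and \eqref{eq:taylor}, for
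every $K>0$,
\[
\|w-\gamma\|_n\le\delta\|\omega\|_n+K\|\Delta\|_n+\|\omega\one(\omega>K)\|_n .
\]
The first two terms are $o_p(1)$. The third converges in probability to its
population counterpart, which tends to zero as $K\to\infty$. So
$\|w-\gamma\|_n=o_p(1)$.

Fix $\eta>0$. By Assumption~\ref{ass:span}, there is a fixed function $g$ with
$\|g\|<\infty$ and $\|g-\gamma\|_{L_2(P)}<\eta$. Put
\[
\hat b=\sqrt n\,I(\hat\gamma),\qquad b=\sqrt n\,I(w),\qquad
c=\sigma^2\|g\|/\sqrt n .
\]
Lemma~\ref{lem:separate} gives
$\hat b^2+\sigma^2\|\hat\gamma\|_n^2\le b^2+\sigma^2\|w\|_n^2$. Expanding both
norms around $g$,
\[
\hat b^2+\sigma^2\|\hat\gamma-g\|_n^2
\le b^2+\sigma^2\|w-g\|_n^2+2\sigma^2\langle w-\hat\gamma,g\rangle_n .
\]
Now $\langle w-\hat\gamma,g\rangle_n=L(\hat\gamma,g)-L(w,g)$, so by
\eqref{eq:holder} the last term is at most $2c(\hat b+b)$. Completing the square,
\[
(\hat b-c)^2+\sigma^2\|\hat\gamma-g\|_n^2\le(b+c)^2+\sigma^2\|w-g\|_n^2 .
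\]
We have $c\to0$, and $b=o_p(1)$ by Lemma~\ref{lem:perturb}. Since
$\|w-\gamma\|_n=o_p(1)$, the law of large numbers shows that the right side
converges in probability to $\sigma^2\|g-\gamma\|_{L_2(P)}^2<\sigma^2\eta^2$.
Thus, with probability tending to one,
\[
\hat b\le c+\sigma\eta
\qquad\text{and}\qquad
\|\hat\gamma-\gamma\|_n\le\|\hat\gamma-g\|_n+\|g-\gamma\|_n\le2\eta .
\]
As $\eta$ was arbitrary, both claims follow.
\end{proof}

\end{document}
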